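# Differentially private averages of ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of counts are often reported as an average over many strata, as in standardized rates and macro-averaged classifier metrics. Shoham and Ligett showed that an analyst who receives only noisy counts loses little on a single ratio. We ask how well she can estimate the average of $K$ ratios whose denominators are at least $m$. Under Laplace noise of scale $b\ge m$, the minimax error is of order $\min\{1,(b/m)^{5/2}/\sqrt K\}$. Under Gaussian or discrete Gaussian noise of scale $\sigma$, consistent estimation as $K\to\infty$ is possible if and only if $m(\log K)^{3/2}/\sigma\to\infty$. Our main result determines the Gaussian minimax error up to a power of $\log K$, in terms of an optimal stopping problem for planar Brownian motion. For example, when $m=\sigma$ and $1\ll\log K\ll\sigma^{4/3}$, the error is $\exp(-(c+o(1))(\log K)^{3/4})$ for a constant $c\in(1.03,1.12)$. Averaging exactly unbiased estimates, the remedy suggested by the debiasing literature, needs $e^{\Omega(\sigma^2)}$ strata at this value of $m$.

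## 1 Introduction

Statistical agencies increasingly publish tables of counts perturbed for differential privacy (DP) [10], and their users build ratios from those counts. Shoham and Ligett [19] give such users a reassuring message. A ratio of two noisy counts is accurate, its bias is small, and privacy noise does serious harm mainly when sampling noise already does.

Many reported statistics, however, are averages of ratios, with one ratio per area, age group or class. Each ratio may be imprecise, yet the sampling error of the average vanishes as the number $K$ of strata grows. The bias caused by a noisy denominator does not vanish, and correcting it adds variance. Does privacy noise average out?

The answer depends on the noise distribution. Laplace noise averages out at the usual rate $K^{-1/2}$, with a polynomial penalty for small strata (Section 3). Gaussian noise, whose discrete version was used in the 2020 US Census, behaves differently. We find how small the strata can be (Section 4.1), and then determine the optimal error up to logarithmic factors, uniformly in the noise scale, the stratum size and the number of strata (Section 4.2).

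Two consequences follow. Removing the bias of each ratio exactly can be exponentially worse than leaving some of it in place (Section 4.3). Also, the reassurance available for one ratio does not extend to averages (Section 4.4).

### 1.1 Related work

Shoham and Ligett [19, 20] study a single ratio of noisy counts. Lin et al. [14] give confidence intervals for stratified proportions with noisy denominators, valid as the strata grow. Our strata may be as small as the noise, or smaller.

A recent line of work removes the bias of functions of noisy statistics, motivated in part by later aggregation. Calmon et al. [2] treat Laplace noise, Hillebrand et al. [12] discrete Laplace noise, and Du et al. [9] discrete Gaussian noise, among others. For the reciprocal of a Gaussian mean, an unbiased estimator goes back to Voinov [21]. We show that averaging an estimator from [2] is rate-optimal under Laplace noise. Under Gaussian noise, every average of unbiased estimators can be far from optimal.

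Our problem is one of estimating an additive functional, for which moment matching [1, 13] is a standard tool. Donoho and Liu [8] and Polyanskiy and Wu [18] relate minimax risks of this kind to convex programs. Complex analysis has been used to bound such programs in population recovery [6, 15, 17]. We follow this dual viewpoint. To our knowledge, the evaluation of the program by optimal stopping, with no loss in the exponent, is new. Our use of the Ohsawa–Takegoshi theorem to pass from a subharmonic function to a holomorphic one comes from Demailly [7].

The closest statistical work is by Carpentier et al. [4], who estimate the smallest of many Gaussian means. The scale $(\log K)^{-3/2}$ appears there, as does the idea of composing Chebyshev polynomials with exponentials, and Theorem 4.1 adapts both to ratios. That method gives the right threshold but not the right exponent. Theorem 4.3 gives the exponent, including in the regime where integrality of the counts changes its order of growth.

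## 2 Preliminaries

### 2.1 An average of ratios

Fix integers $K\ge3$ and $m\ge1$. A pair of integers $(X,Y)$ is *admissible* if $0\le X\le Y$ and $Y\ge m$. The data are $K$ admissible pairs, and the target is
$$\bar Z=\frac1K\sum_{k=1}^K\frac{X_k}{Y_k}.$$
We write $L=\log K$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.2 Differential privacy

The analyst sees $\widetilde X_k$ and $\widetilde Y_k$, obtained by adding an independent copy of a noise variable $N$ to every count. We consider two kinds of noise.

- *Laplace noise* has density proportional to $e^{-|u|/b}$, with $b\ge1$.
- *Gaussian noise* has density proportional to $e^{-u^2/2\sigma^2}$, with $\sigma\ge1$, either on $\mathbb R$ or on $\mathbb Z$ [3]. All our Gaussian results hold for both versions.

We denote the noise density by $\varphi$. In the discrete case, integrals over the observation $u$ are sums.

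Each individual belongs to one stratum, so the noise scale does not grow with $K$. For $\varepsilon<1$, one takes $b$ of order $1/\varepsilon$ for $(\varepsilon,0)$-DP, and $\sigma$ of order $\sqrt{\log(1/\delta)}/\varepsilon$ for $(\varepsilon,\delta)$-DP. All our estimators are post-processing and use no further privacy budget.

### 2.3 Properties of the estimator

**Definition 2.1 (Minimax error).** Let
$$R=\inf_{\widetilde Z}\ \sup\ \big(\mathbb E(\widetilde Z-\bar Z)^2\big)^{1/2}.$$
The infimum is over all functions of the $2K$ noisy counts, and the supremum is over all admissible data.

Our lower bounds use the following standard reduction, proved in Appendix C.

**Claim 2.2.** Let $w$ be the noise scale, $b$ or $\sigma$.

1. $R\ge cK^{-1/2}/(1+m/w)$.
2. Let $\pi_0,\pi_1$ be distributions on admissible pairs whose means of $X/Y$ differ by $\Delta$. Let $p_0,p_1$ be the resulting laws of one noisy pair. If $\chi^2(p_1\|p_0)\le1/K$, then $R\ge c\Delta/(1+m/w)$.

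Our upper bounds use estimators of the form $K^{-1}\sum_k\widetilde X_k\operatorname{Re}g(\widetilde Y_k)$. Write $\|g\|_y^2=\mathbb E|g(y+N)|^2$.

**Claim 2.3.** Suppose that for all integers $y\ge m$,
$$|y\,\mathbb Eg(y+N)-1|\le\mu,\qquad (y^2+\operatorname{Var}N)\,\|g\|_y^2\le v.$$
Then this estimator has root mean squared error at most $\mu+\sqrt{v/K}$.

*Proof.* The summands are independent. Since $X_k\le Y_k$, each has bias at most $\mu$ and second moment at most $v$. ∎

## 3 Averaging ratios of Laplace-noised counts

We begin with the noise used by the algorithm *LaplaceNoisedCounts* of [19].

**Claim 3.1.** Under Laplace noise, for $1\le m\le b$,
$$R\asymp\min\Big\{1,\ \frac{(b/m)^{5/2}}{\sqrt K}\Big\}.$$

The proof is in Appendix C. The upper bound averages an unbiased estimator from [2]. The numerator contributes a factor $(b/m)^2$ to its variance and the denominator contributes $(b/m)^3$. The lower bound shows that neither factor can be avoided. In particular, even with no assumption beyond $Y_k\ge1$, on the order of $\varepsilon^{-5}$ strata suffice for any fixed accuracy.

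## 4 Averaging ratios of Gaussian-noised counts

Throughout this section the noise is Gaussian, and
$$a=\frac{\sqrt L}{\sigma},\qquad \Lambda=aL=\frac{(\log K)^{3/2}}{\sigma}.$$
Our building block is
$$e_s(u)=e^{-su}\big/\,\mathbb Ee^{-sN},$$
which satisfies $\mathbb Ee_s(y+N)=e^{-sy}$. Its second moment can be as large as $e^{\sigma^2|s|^2}$. Thus $a$ is roughly the largest $|s|$ that $K$ strata can support.

### 4.1 How small the strata can be

Let $d=\lceil L/10\rceil$ and $\alpha=a/(2d)$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Define coefficients $c_j$ and a function $g$ by
$$\sum_{j=0}^dc_jz^j=\frac{T_d(e^{\alpha m}z)}{T_d(e^{\alpha m})},\qquad g(u)=\sum_{j=0}^dc_j\int_0^{j\alpha}e_t(u)\,dt.$$
The algorithm *ChebyshevAverage* returns $K^{-1}\sum_k\widetilde X_kg(\widetilde Y_k)$.

**Theorem 4.1 (Threshold for consistency).**

1. The root mean squared error of *ChebyshevAverage* is at most
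$$2e^{-\sqrt{m\Lambda/10}}+12(1+\sigma/m)K^{-1/4}.$$
2. For every $A>0$ there is $c_A>0$ such that $m\Lambda\le A$ implies $R\ge c_A$.

Consequently, as $K\to\infty$ with $m$ and $\sigma$ varying arbitrarily, $R\to0$ if and only if $m\Lambda\to\infty$.

The proof is in Appendix C. The strata can therefore be smaller than the noise, but only by a factor $o((\log K)^{3/2})$. For $m=1$, the requirement is $\log K\gg\sigma^{2/3}$.

### 4.2 The optimal error

We first state the main theorem, and then describe its proof and evaluate its exponent.

**Definition 4.2.** For $s\in\mathbb C$, let
$$h(s)=\tfrac12\big(L-\sigma^2\operatorname{dist}(s,2\pi i\mathbb Z)^2\big)_+.$$
Let $W$ be a planar Brownian motion started at $s$, where $\operatorname{Re}s\ge0$. Let $\tau_0$ be the time at which it hits the imaginary axis. Define
$$V(s)=\sup_{\tau\le\tau_0}\mathbb E_s\,h(W_\tau),\qquad \Gamma=\inf_{r\ge0}\{mr+V(r)\},$$
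where the supremum is over stopping times.

**Theorem 4.3 (Minimax error under Gaussian noise).** There is a universal constant $C$ such that, for all $K\ge3$, $\sigma\ge1$ and $1\le m\le\sigma\sqrt L$,
$$\frac{e^{-\Gamma}}{CL^C}\le R\le CL^C\,e^{-\Gamma}.$$

Larger $m$ only makes the problem easier, and Claim 4.4 shows that $e^{-\Gamma}=K^{-1/2}$ already for $m\ge\sigma\sqrt L/2$.

The proof is in Appendix B. The idea is that the average of $e^{-s(Y_k-m)}$ can be estimated directly with error about $e^{-h(s)}$. Since this average is analytic in $s$, combining estimates at different points improves the error to $e^{-V(s)}$. The identity $1/Y=\int_0^\infty e^{-mr}e^{-r(Y-m)}dr$ then gives the upper bound.

For the lower bound we construct a holomorphic function $G$ with $|G|^2$ at most about $e^{-V}$, and with near equality at the minimizing $r$. The coefficients of $G^2$ give a perturbation of the distribution of denominators that the analyst cannot detect. Because $G^2\ge0$ on the real axis, its effect on the integral above cannot cancel.

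To evaluate $\Gamma$, let $V_0$ be the value of the same stopping problem with payoff $\frac12(1-|s|^2)_+$. Define the universal constant
$$\gamma=\tfrac12\lim_{r\to\infty}rV_0(r),$$
and the function
$$\Psi(m,x)=\min_{r>0}\{mr+x\coth(r/2)\}=\sqrt{x^2+2mx}+2m\operatorname{arsinh}\sqrt{x/(2m)}.$$
Since $\max\{1,2/r\}\le\coth(r/2)\le1+2/r$,
$$\max\{x,\sqrt{8mx}\}\le\Psi(m,x)\le x+\sqrt{8mx}.\tag{1}$$

**Claim 4.4.**

1. $\Gamma\le L/2$, with equality if $m\ge\sigma\sqrt L/2$.
2. $\Gamma\le\Psi(m,5\Lambda/32)$.
3. The limit defining $\gamma$ exists, and $5/(12\pi)\le\gamma\le5/32$.
4. If $L=o(\sigma^2)$ and $m=o(\sigma\sqrt L)$, then $\Gamma=(1+o(1))\Psi(m,\gamma\Lambda)$.

The proof is in Appendix C. Combined with Theorem 4.3 and (1), it gives the following.

**Corollary 4.5.** Suppose $K\to\infty$, $L=o(\sigma^2)$, $m=o(\sigma\sqrt L)$ and $m\Lambda/(\log L)^2\to\infty$. Then $\log(1/R)\sim\Psi(m,\gamma\Lambda)$. In particular,
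$$\log\frac1R\sim\begin{cases}\sqrt{8\gamma m/\sigma}\,(\log K)^{3/4}&\text{if }\Lambda=o(m),\\[2pt] \gamma\,(\log K)^{3/2}/\sigma&\text{if }m=o(\Lambda).\end{cases}$$

The second regime arises from the periodicity of $h$, which reflects the fact that the denominators are integers.

We do not know $\gamma$ in closed form. The optimal estimator is obtained by duality and is not explicit. *ChebyshevAverage* is explicit and attains the exponent of the first regime up to a constant factor.

### 4.3 The cost of correcting the bias exactly

**Corollary 4.6.** Let $\sigma\to\infty$ and $m=o(\sigma^2)$. Suppose a function of $(\widetilde X,\widetilde Y)$ has mean $X/Y$ for every admissible pair. Then its worst-case variance $v$ is at least $\exp((3/2-o(1))\sigma^2)$.

*Proof.* Averaging the function over the strata shows that $v\ge KR^2$ for every $K$. Take $K=\lceil e^{4\sigma^2}\rceil$, so that $\Lambda=(8+o(1))\sigma^2$. Claim 4.4 and (1) give $\Gamma\le(5/4+o(1))\sigma^2$. Now apply Theorem 4.3. ∎

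The average of such unbiased estimates has worst-case error $\sqrt{v/K}$, so it is useless until $\log K$ is of order $\sigma^2$. The optimal estimator needs only $\log K\gg(\sigma/m)^{2/3}$.

### 4.4 Privacy noise can dominate when sampling noise is negligible

Suppose the $X_k\sim\mathrm{Bin}(Y_k,p_k)$ are independent. The sampling standard deviation of $\bar Z$ is then at most $1/(2\sqrt{mK})$. A curator could release $\bar Z$ directly with noise of order $1/(\varepsilon mK)$.

Now take $m$ equal to the noise scale, with $1\ll\log K\ll m^{4/3}$. An analyst with Laplace-noised counts attains error of order $K^{-1/2}$. An analyst with Gaussian-noised counts has worst-case error $\exp(-(\sqrt{8\gamma}+o(1))(\log K)^{3/4})$, which decays more slowly than any power of $K$.

For a single large ratio, the two mechanisms differ mainly through their variances. For an average of small ratios, the shape of the noise determines the worst-case rate.

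## A Additional background

We use three published results.

**Optimal stopping (Dynkin [11]).** For a bounded, continuous, nonnegative payoff, the value of optimally stopping Brownian motion absorbed at the boundary of a half-plane is superharmonic in the open half-plane and majorizes the payoff.

**Extension from a point (Ohsawa and Takegoshi [16]).** Let $\psi$ be subharmonic on the unit disc, let $t\in[0,1)$, and suppose $\psi(t)>-\infty$. Then there is a holomorphic $F$ on the disc with
$$F(t)=e^{\psi(t)/2},\qquad\int|F|^2e^{-\psi}\,dA\le C(1-t^2)^2.$$
The usual statement has $t=0$. The general case follows by composing with a disc automorphism and multiplying by its normalized derivative.

**V. Markov's inequality.** A polynomial $q$ of degree at most $d$ satisfies $\|q^{(k)}\|_\infty\le(2d^2/n)^k\|q\|_\infty/k!$ on $[0,n]$.

We also need two elementary facts. We write $s=x+i\omega$ throughout.

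**Claim A.1.** The function $V$ is $2\pi i$-periodic, symmetric under conjugation and superharmonic, and $h\le V\le L/2$. Its supremum may be restricted to rules with $\operatorname{Re}W_\tau\le\min\{a,\pi\}$, and $V$ is harmonic for $x>\min\{a,\pi\}$.

*Proof.* The first sentence follows from the definition and Dynkin's theorem. If $x>a$, the payoff is zero. If $x>\pi$, the payoff is no larger than at any point of the imaginary axis. In both cases, continuing until $\tau_0$ is at least as good as stopping. Harmonicity follows from the strong Markov property. ∎

Call $s$ *good* if $x\ge0$, $|\omega|\le\pi$, and either $|\omega|\le\pi-\sigma^{-2}$ or $\sigma^2x\in\mathbb Z$. This condition avoids the zeros of $\mathbb Ee^{-sN}$ in the discrete case.

**Claim A.2.** Gaussian noise satisfies $\mathbb Ee^{xN}\le e^{\sigma^2x^2/2}$ for real $x$, and $\varphi(u)\asymp\sigma^{-1}e^{-u^2/2\sigma^2}$. For good $s$,
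$$\|e_s\|_y\le4\,e^{\sigma^2|s|^2/2-xy}.$$

*Proof.* We have $\|e_s\|_y=e^{-xy}(\mathbb Ee^{-2xN})^{1/2}/|\mathbb Ee^{-sN}|$, which settles the continuous case.

In the discrete case, Poisson summation shows that the normalizing constant is $\sigma\sqrt{2\pi}\,\theta(0)$ and that
$$\mathbb Ee^{-sN}=e^{\sigma^2s^2/2}\,\frac{\theta(s)}{\theta(0)},\qquad\theta(s)=\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2k^2+2\pi ik\sigma^2s}.$$
Here $1\le\theta(0)\le2$, and $\theta(x)\le\theta(0)$ for real $x$.

Let $s$ be good, with $\omega\ge0$ by symmetry. The term $k=-1$ is either positive or of modulus at most $e^{-2\pi}$. The terms with $k\ne0,-1$ have total modulus below $0.01$. Hence $|\theta(s)|\ge1/2$. ∎

In particular, $\operatorname{Var}N\le\sigma^2$ and $\mathbb P(N<-\sigma\sqrt{2L})\le1/K$.

## B The minimax error under Gaussian noise

We prove Theorem 4.3. Write $A\lessapprox B$ for $A\le CL^CB$.

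If $m\Lambda<1$, then $c\le R\le1$ by Theorem 4.1, and $0\le\Gamma\le C$ by Claim 4.4 and (1). The theorem follows in that case. So assume $m\Lambda\ge1$, and put $\eta=1/(\sigma\sqrt L)\le1$. Then $h$ is $(1/\eta)$-Lipschitz, and
$$L^{-2}\le m\eta\le1,\qquad\sigma/m\le L^{3/2}.\tag{2}$$

### B.1 The upper bound

**Step 1: a bound on polynomials.** Let $P$ be a polynomial. The function $\log|P(e^{-s})|$ is subharmonic and bounded above on the right half-plane. So for $r\ge0$ and any $\tau\le\tau_0$,
$$\log|P(e^{-r})|+\mathbb E_rh(W_\tau)\le\mathbb E_r\big[\log|P(e^{-W_\tau})|+h(W_\tau)\big].$$
By Claim A.1,
$$|P(e^{-r})|\,e^{V(r)}\le\sup_{0\le x\le\pi}|P(e^{-s})|e^{h(s)}.$$

Let $S$ be the compact set of good points with $x\le\pi+1$. Modulo $2\pi i$, a point with $0\le x\le\pi$ that is not good lies in a $\sigma^{-2}\times2\sigma^{-2}$ rectangle whose boundary is in $S$. On that rectangle $h$ varies by at most $C$. By the maximum principle, the last supremum is at most $C\|P\|_S$, where
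$$\|P\|_S=\sup_{s\in S}|P(e^{-s})|e^{h(s)}.$$

**Step 2: duality.** Since $e^{-mr-V(r)}\le\min\{e^{-\Gamma},e^{-mr}\}$,
$$\Big|\int_0^\infty e^{-mr}P(e^{-r})\,dr\Big|\le\frac{C(\Gamma+1)e^{-\Gamma}}m\,\|P\|_S.$$
Recall that $\Gamma\le L/2$. The Hahn–Banach and Riesz theorems give a complex measure $\nu$ on $S$ with
$$\int e^{-sj}\,d\nu(s)=\frac1{m+j}\quad(j=0,1,\dots),\qquad\int e^{-h}\,d|\nu|\lessapprox\frac{e^{-\Gamma}}m.\tag{3}$$

**Step 3: the estimator.** Let $S_+=S\cap\{h>0\}$ and $\lambda=\lceil\sigma/\sqrt L\rceil/\sigma^2$. Then $\eta\le\lambda\le\eta+\sigma^{-2}$, and adding $\lambda$ preserves goodness. Define
$$g(u)=\int_0^\lambda e_t(u)\,dt+e^{-\lambda m}\int_{S_+}e_{s+\lambda}(u-m)\,d\nu(s).$$
By (3), for integers $y\ge m$,
$$\mathbb Eg(y+N)=\frac1y-e^{-\lambda y}\int_{S\setminus S_+}e^{-s(y-m)}\,d\nu(s).$$
By (2), $ye^{-\lambda y}\le1/\eta\lessapprox m$. Since $h=0$ on $S\setminus S_+$, we get $|y\,\mathbb Eg(y+N)-1|\lessapprox e^{-\Gamma}$.

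On $S_+$ we have $x\le\min\{a,\pi+1\}$, so $\sigma^2\lambda x\le C$. Also $\sigma\lambda\le2$. Therefore, on $S_+$,
$$e^{\sigma^2|s+\lambda|^2/2}\le Ce^{\sigma^2|s|^2/2}=C\sqrt K\,e^{-h(s)}.$$
Claim A.2 and Minkowski's inequality give
$$y\|g\|_y\le C+Cye^{-\lambda y}\sqrt K\int e^{-h}\,d|\nu|\lessapprox\sqrt K\,e^{-\Gamma}.$$
Since $\sigma\lessapprox m\le y$, Claim 2.3 yields $R\lessapprox e^{-\Gamma}$.

### B.2 The lower bound

**Step 1: choosing a point.** We claim that there is $r$ with
$$5\eta\le r\le r_0:=\log L+10,\qquad mr+V(r)\le\Gamma+C.$$
Start with $r_1$ attaining $\Gamma$ to within $1$, and keep it if it lies in this range.

If $r_1<5\eta$, then $V(r_1)\ge h(r_1)\ge L/2-5$, and $r=5\eta$ works by (2).

If $r_1>r_0$, view $V$ as a function of $e^{-s}$. By Claim A.1 it extends harmonically to the disc of radius $e^{-\pi}$, where it is bounded by $L/2$. Hence $|V(r_0)-V(r_1)|\le CLe^{-r_0}\le C$, and $r=r_0$ works.

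In every case $mr\le L/2+C$, so $r\lessapprox\eta$ by (2). Put $r'=r-4\eta\ge\eta$.

**Step 2: a holomorphic function.** For $x>-3\eta$, let $U(s)$ be the average of $V$ over the disc of radius $\eta$ centered at $s+4\eta$. Then $U$ is superharmonic, periodic, symmetric under conjugation, and $(L/\eta)$-Lipschitz. Moreover,
$$U\ge0,\qquad U\ge h-5,\qquad U(r')\le V(r).$$

In the variable $z=e^{-(s+3\eta)}$, the bounded function $-U$ extends subharmonically to the unit disc. Apply the Ohsawa–Takegoshi theorem to $\psi=-U$ at the point $t=e^{-(r'+3\eta)}$. Note that $t\ge c/L$ and $1-t^2\le2r$. Replacing $F(z)$ by $(F(z)+\overline{F(\bar z)})/2$, we may assume that $F$ has real coefficients.

Set $G(s)=zF(z)$. Then
$$G(r')^2\gtrapprox e^{-U(r')},\qquad\int_{x>-3\eta,\ |\omega|\le\pi}|G|^2e^U\,dA\le Cr^2\lessapprox\eta^2.$$
We apply the mean value inequality to $|G|^2$ twice. Discs of radius $\eta/L$, on which $U$ varies by $O(1)$, give the first bound below. Discs of radius $\eta$, integrated over their centers, give the second:
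$$|G(s)|^2\lessapprox e^{-U(s)}\quad(x\ge-\eta),\qquad\int_{-\pi}^{\pi}|G(-\eta+i\omega)|^2\,d\omega\lessapprox\eta.\tag{4}$$

In particular, $|G|\lessapprox|G(r')|$ within distance $\eta/L$ of $r'$. By Cauchy's estimate for $G'$, there is $\ell$ with $\eta\lessapprox\ell\le\eta$ such that
$$G(x)^2\ge G(r')^2/4\gtrapprox e^{-V(r)}\qquad(r'\le x\le r'+\ell).\tag{5}$$

**Step 3: the perturbation.** Define real numbers $\beta_j$ by
$$B(s)=\Big(1-\frac{1-e^{-2\eta}}{1-e^{-2\eta-s}}\Big)G(s)^2=\sum_{j\ge0}\beta_je^{-js}\qquad(x>-2\eta).$$
The first factor has modulus at most $3$ for $x\ge-\eta$. It vanishes at $0$, is nonnegative on $[0,\infty)$, and is at least $e^{-2}/3$ on $[\eta,\infty)$.

Hence $\sum_j\beta_j=0$. By (4),
$$|B(s)|\lessapprox e^{-h(s)}\quad(x\ge-\eta),\qquad|\beta_j|\lessapprox\pi_0(j):=(1-e^{-\eta})e^{-\eta j}.\tag{6}$$
Since $B\ge0$ on $[0,\infty)$, (5) and (2) give
$$\sum_j\beta_j\frac m{m+j}=m\int_0^\infty e^{-mx}B(x)\,dx\gtrapprox m\eta\,e^{-mr-V(r)}\gtrapprox e^{-\Gamma}.\tag{7}$$

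**Step 4: the perturbation is undetectable.** Let
$$D(u)=\sum_j\beta_j\varphi(u-j),\qquad p_0(u)=\sum_j\pi_0(j)\varphi(u-j).$$
We show that $\int D^2/p_0\lessapprox1/K$.

Up to a factor of at most $1$, Fourier inversion gives $\varphi(u)=\frac1{2\pi}\int e^{\sigma^2s^2/2+su}\,d\omega$ along any vertical line. Also $e^{-h(s)}\le\min\{1,K^{-1/2}e^{\sigma^2|s|^2/2}\}$. So (6) implies, for every $x\ge-\eta$,
$$|D(u)|\lessapprox e^{\sigma^2x^2+xu}\int_{\mathbb R}\min\{e^{-\sigma^2\omega^2/2},K^{-1/2}\}\,d\omega\lessapprox\frac{e^{\sigma^2x^2+xu}}{\sigma\sqrt K}.\tag{8}$$
We split the integral into three ranges.

- For $u\ge0$, take $x=-\eta$ in (8). The terms with $u\le j\le u+\sigma$ give $p_0(u)\ge c\eta e^{-\eta u}$. This range contributes $\lessapprox1/(K\sigma^2\eta^2)=L/K$.
- For $-\sigma\sqrt{2L}\le u<0$, take $x=-u/(2\sigma^2)$, so that $D(u)^2\lessapprox e^{-u^2/2\sigma^2}/(\sigma^2K)$. The terms with $0\le j\le\sigma/\sqrt L$ give $p_0(u)\ge c\varphi(u)/L$. This range contributes $\lessapprox1/K$.
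- For $u<-\sigma\sqrt{2L}$, use $|D|\lessapprox p_0$, which follows from (6). This range has $p_0$-mass at most $1/K$, so it contributes $\lessapprox1/K$.

**Step 5: conclusion.** Let $X=m$ and $Y=m+j$. Draw $j$ from $\pi_0$, or from $\pi_1=\pi_0+\beta/(CL^C)$. For $C$ large enough, $\pi_1$ is a probability distribution by (6), and the $\chi^2$ divergence between the noisy pairs is at most $1/K$ by Step 4.

By (7), the means of $X/Y$ differ by $\Delta\gtrapprox e^{-\Gamma}$. Since $m/\sigma\le\sqrt L$, Claim 2.2 gives $R\gtrapprox e^{-\Gamma}$. ∎

## C Missing proofs

None of the proofs in this appendix uses Theorem 4.3.

### C.1 Claim 2.2

For part 1, let $Y_k=m$, and let the $X_k$ be independent and uniform on $\{0,n\}$, where $n=\min\{m,\lfloor w\rfloor\}$. The laws of $N$ and $n+N$ have $\chi^2$ divergence at most $C$. Hence the expected posterior variance of each $X_k$ is at least $cn^2$. The posterior is a product, so $R^2\ge c(n/m)^2/K$.

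For part 2, draw the pairs independently from $\pi_i$, and let $\theta_i$ be the mean of $X/Y$. An estimator $\widetilde Z$ with worst-case error $R'$ estimates $\theta_i$ with error at most $\rho=R'+K^{-1/2}$. The divergence between the two product laws is at most $(1+1/K)^K-1<2$. By Cauchy–Schwarz, $|\mathbb E_1\widetilde Z-\mathbb E_0\widetilde Z|\le\sqrt2\,\rho$, and so $\Delta\le4\rho$. Let $R'\downarrow R$ and use part 1 to bound $K^{-1/2}$. ∎

### C.2 Claim 3.1

*Upper bound.* Fix a smooth $f$ that equals $0$ on $(-\infty,0]$ and $1/t$ on $[1,\infty)$. Let $F(u)=f(u/m)/m$ and $g=F-b^2F''$. Two integrations by parts give $\mathbb Eg(y+N)=F(y)=1/y$ for $y\ge m$, as in [2, Theorem 10].

The function $g$ vanishes for $u\le0$. For $u>0$,
$$|g(u)|\le C\Big(\frac1{m+u}+\frac{b^2}{(m+u)^3}\Big),$$
so $\int g^2\le Cb^4/m^5$.

If $y\le2b$, then $\|g\|_y^2\le Cb^3/m^5$, because $\varphi\le1/(2b)$. If $y>2b$, splitting at $u=y/2$ gives
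$$\|g\|_y^2\le Ce^{-y/2b}\,b^3/m^5+C/y^2.$$
In both cases $(y^2+2b^2)\|g\|_y^2\le C(b/m)^5$. Apply Claim 2.3, and note that $R\le1$.

*Lower bound.* Let $\pi_0$ be uniform on $\{0,m\}\times\{m,2m,3m\}$. For $0<t\le1/12$, let
$$\pi_1=\pi_0+t\,(\delta_m-\delta_0)\otimes(\delta_m-2\delta_{2m}+\delta_{3m}).$$
The means of $X/Y$ differ by $t/3$. The $\chi^2$ divergence is $t^2$ times a product of two integrals, one for each coordinate.

The first difference of the Laplace density is at most $Cm/b$ times the base density. So the first integral is at most $C(m/b)^2$.

The second difference is at most $C(m/b)^2$ times the base density outside $[m,3m]$, and at most $Cm/b$ times it inside. That interval has probability at most $m/b$. So the second integral is at most $C(m/b)^3$.

Take $t=c\min\{1,(b/m)^{5/2}/\sqrt K\}$ and apply Claim 2.2. ∎

### C.3 Theorem 4.1

*Part 1.* Since $\sum_jc_j=1$,
$$y\,\mathbb Eg(y+N)=1-\frac{T_d(e^{-\alpha(y-m)})}{T_d(e^{\alpha m})}.$$
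From $e^t\ge\cosh\sqrt{2t}$ we get
$$T_d(e^{\alpha m})\ge\cosh\big(d\sqrt{2\alpha m}\big)\ge\tfrac12e^{\sqrt{m\Lambda/10}}.$$
As $|T_d|\le1$ on $[0,1]$, this bounds the bias for $y\ge m$.

The absolute coefficients of $T_d$ sum to at most $3^d$, and $T_d(z)\ge z^d$ for $z\ge1$. Hence $\sum_j|c_j|\le3^d$. By Claim A.2,
$$y\|g\|_y\le4\cdot3^d\,e^{\sigma^2a^2/8}\le12K^{1/4}.$$
Apply Claim 2.3.

*Part 2.* We have $m/\sigma\le A$. By the first part of Claim 2.2, we may assume that $K$ is large in terms of $A$. In this part put
$$d=\lceil L\rceil,\qquad n=\lfloor\sigma\sqrt L/(em)\rfloor\ge\lfloor L^2/(eA)\rfloor,$$
so that $2d^2/n\le6A$. Let $q$ be a polynomial of degree at most $d$ minimizing
$$\Delta=\max_{j\in\{0,\dots,n\}}\Big|q(j)-\frac1{1+j}\Big|.$$
Then $\Delta\le1$, so $|q(j)|\le2$ at these points.

We first bound $q$ between the integers, in the spirit of [5]. Choose $k=k(A)\ge2$ such that
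$$\zeta:=\frac{(6A)^k}{k!}\le\frac{2^{-k-3}}{k+1}.$$
We may assume $n\ge k$. Markov's inequality gives $\|q^{(k)}\|_\infty\le\zeta\|q\|_\infty$ on $[0,n]$. Interpolate $q$ at $k$ consecutive integers surrounding a given point. The Lebesgue constant is at most $2^k$ and the remainder is at most $\|q^{(k)}\|_\infty$. Thus $\|q\|_\infty\le2^{k+1}+\zeta\|q\|_\infty$, so $\|q\|_\infty\le2^{k+2}$.

The $k$-th finite difference of $1/(1+j)$ at $0$ has modulus $1/(k+1)$. Therefore
$$\frac1{k+1}\le2^k\Delta+\zeta\,2^{k+2},\qquad\text{which gives}\qquad\Delta\ge\frac{2^{-k-1}}{k+1}.$$

By duality, there is a signed measure $\beta$ on $\{0,\dots,n\}$ that annihilates polynomials of degree at most $d$, with $\sum|\beta_j|=1$ and $\sum\beta_j/(1+j)=\Delta$. Let $X=m$ and $Y=m(1+j)$. Draw $j$ from $\pi_0=(\delta_0+|\beta|)/2$ or from $\pi_1=\pi_0+\beta/2$.

For integer shifts $i,i'$, both Gaussian densities satisfy $\int\varphi(u-i)\varphi(u-i')/\varphi(u)\,du=e^{ii'/\sigma^2}$. Hence
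$$\chi^2\le\sum_{j,j'}\beta_j\beta_{j'}e^{m^2jj'/\sigma^2}\le\sum_{l>d}\frac{(L/e^2)^l}{l!}\le\sum_{l>d}e^{-l}\le\frac1K.$$
Claim 2.2 gives $R\ge c\Delta/(1+A)$.

Finally, if $m\Lambda\to\infty$ then eventually $\sigma/m\le L^{3/2}$, so the bound in part 1 tends to zero. Together with part 2, this proves the stated equivalence. ∎

### C.4 Claim 4.4

*Part 1.* Taking $r=0$ gives $\Gamma\le L/2$. Suppose $m\ge\sigma\sqrt L/2$. For $r\le2m/\sigma^2$ we have $mr+h(r)\ge L/2$. For larger $r$ we have $mr\ge L/2$.

*Parts 2 and 3.* The payoff defining $V_0$ vanishes for $x\ge1$. So to the right of the line $x=1$, $V_0$ is the Poisson integral of its values on that line. By monotone convergence,
$$\gamma=\frac1{2\pi}\int_{\mathbb R}V_0(1+i\omega)\,d\omega.\tag{9}$$
The payoff $h$ is a maximum of scaled translates of the payoff of $V_0$. Brownian scaling therefore gives
$$L\,V_0(s/a)\le V(s)\le L\sum_{k\in\mathbb Z}V_0\big((s+2\pi ik)/a\big).\tag{10}$$

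For the upper bounds, write $\xi=\sqrt{1+s^2}-s=\rho e^{i\vartheta}$ and set $H(s)=\frac58\operatorname{Re}\xi$. This function is bounded, nonnegative and harmonic on the right half-plane. Its boundary values are $\frac58\sqrt{(1-\omega^2)_+}$, with integral $5\pi/16$. Since $s=(1/\xi-\xi)/2$,
$$8H(s)-4(1-|s|^2)=5\rho\cos\vartheta+\rho^{-2}+\rho^2-2-4\cos^2\vartheta.$$
The right side is concave in $\cos\vartheta\in[0,1]$ and nonnegative at $\cos\vartheta=0$. It is also nonnegative at $\cos\vartheta=1$, because
$$5\rho+\rho^2+\rho^{-2}\ge\tfrac{19}3\rho+\rho^{-2}-\tfrac49\ge3(19/6)^{2/3}-\tfrac49>6.$$
Thus $H$ majorizes the payoff, and $V_0\le H$ by optional stopping. This gives $\gamma\le5/32$.

The $2\pi$-periodic Poisson kernel, normalized against $d\omega/2\pi$, is $\mathcal P(x,\omega)=\sinh x/(\cosh x-\cos\omega)$. It satisfies
$$\frac{\coth(x/2)}{1+\omega^2/x^2}\le\mathcal P(x,\omega)\le\coth(x/2).\tag{11}$$
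Replace $V_0$ by $H$ on the right of (10). The result is a periodic Poisson integral of boundary data with mass $5\pi\Lambda/16$ per period. By (11), $V(r)\le\frac5{32}\Lambda\coth(r/2)$, which proves part 2.

For the lower bound on $\gamma$, stop on reaching either the imaginary axis or the disc $|s|\le1/2$. The map $s\mapsto s-1/(4s)$ takes the continuation region conformally onto the right half-plane and is asymptotic to the identity at infinity. It maps the semicircle, where the payoff is $3/8$, onto a segment of length $2$. The Poisson formula gives
$$2\pi\gamma\ge\frac34+\int_{1/2}^1(1-\omega^2)\Big(1-\frac1{4\omega^2}\Big)d\omega=\frac56.$$

*Part 4.* Here $a\to0$. By Claim A.1, for $r>a$,
$$V(r)=\frac1{2\pi}\int_{-\pi}^{\pi}V(a+i\omega)\,\mathcal P(r-a,\omega)\,d\omega.$$
Using (9), (10) and (11),
$$\frac{\Lambda\coth(r/2)}{2\pi}\int_{|t|\le\pi/a}\frac{V_0(1+it)}{1+a^2t^2/(r-a)^2}\,dt\ \le\ V(r)\ \le\ \gamma\Lambda\coth\frac{r-a}2.$$
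So for each $\zeta>0$ there is $M$ such that, once $a$ is small, $V(r)$ is within a factor $1\pm\zeta$ of $\gamma\Lambda\coth(r/2)$ for all $r\ge Ma$.

The minimizer $r_*$ in the definition of $\Psi(m,\gamma\Lambda)$ satisfies
$$\sinh^2(r_*/2)=\frac{\gamma\Lambda}{2m}=\frac{\gamma a^2}2\cdot\frac{\sigma\sqrt L}m.$$
Hence $r_*/a\to\infty$, and eventually $r_*\ge Ma$.

It remains to exclude $r\le Ma$. There $V(r)\ge LV_0(r/a)\ge c_ML$ for some $c_M>0$, by stopping at the axis. On the other hand, $\Psi(m,\gamma\Lambda)=o(L)$ by (1). So these $r$ do not affect the infimum, and $\Gamma=(1+o(1))\Psi(m,\gamma\Lambda)$. ∎
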